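\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathfrak{C}}
\newcommand{\Opt}{\mathrm{OptR}}
\newcommand{\Train}{\mathrm{Train}}
\newcommand{\Test}{\mathrm{Test}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Tra}{^{\sf T}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}\newtheorem{remark}{Remark}[section]
\theoremstyle{definition}\newtheorem{assumption}{Assumption}[section]

\title{\bf One Surplus Component Can Reduce the Optimism of CP Regression Exponentially}
\author{Claude}
\date{Autonomous unpublished manuscript}
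\begin{document}
\maketitle

\begin{abstract}
We determine how far the true rank can be from minimizing expected optimism when a CP regression is fitted by least squares with few spare observations. Consider a rank-$R$ coefficient in $\R^{d\times d\times d}$, a Gaussian design, and $n=3(1+\eta)Rd$ observations, where $d$ is large and $1/R\ll\eta\ll1/\log R$. We prove that the worst-case ratio of the optimism at rank $R$ to the optimism at rank $R+1$ is $3^{(1+o(1))/\eta}$. In particular, the ratio can be exponential in $R$. In our example, both models contain the truth and have fewer parameters than observations. Yet the true-rank fit predicts worse than the zero tensor, while the fit with one surplus component has exponentially small test error. The example rests on Sch\"onhage's border rank identity from fast matrix multiplication.
\end{abstract}

\section{Introduction}

Model selection usually starts from the premise that, once a model contains the truth, enlarging it only lets it fit more noise. Expected optimism, the mean gap between test and training error, measures this effect (Efron, 2004). Its random-design theory has been developed for linear and kernel regression by Rosset and Tibshirani (2020) and Luo and Zhu (2025).

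Shi, Chi and Luo (2026) brought this theory to tensor regression. Their Proposition~3.1 treats the CP components as known features. It states that over-specifying the rank never lowers the optimism, and that under-specifying it does not either if the noise is small. They argue that the conclusion carries over to estimated components, and propose selecting the rank by minimizing optimism. Their expansions hold the dimensions fixed as the sample grows. In practice the sample size is often close to the parameter count; their own simulations begin with $100$ observations for $84$ free parameters. We ask what remains of the comparison in that regime.

The answer is that it holds only up to an exponentially large factor, whose exponent we identify. With $(1+\eta)$ observations per parameter and $1/R\ll\eta\ll1/\log R$, every coefficient of rank $R$ satisfies
\[
\Opt(R)\le 3^{(1+o(1))/\eta}\,\Opt(R+1),
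\]
and we construct a coefficient for which the exponent is attained. The noise in the example is exponentially small, so the low-noise condition of Shi et al.\ holds with a wide margin.

The closest earlier examples are those of Kaufman and Rosset (2014) and Janson, Fithian and Hastie (2015). They show that fixed-design degrees of freedom need not increase along nested models, for instance for the lasso and for subset selection. Here the reversal occurs between two correctly specified CP models, it affects the test error as well, and its worst-case size is determined. It differs from double descent (Hastie et al., 2022), since neither model interpolates. It also differs from the algorithmic benefits of surplus rank (Zhang, 2022), since we compare global minimizers. Restricted isometry arguments (Rauhut, Schneider and Stojanac, 2017) require a large constant number of observations per parameter. One observation beyond the dimension already identifies a generic noiseless signal (Breiding et al., 2023). Our bounds describe the stability of least squares just above that threshold.

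The construction adapts the identity with which Sch\"onhage (1981) showed that border rank is not additive. Informally, a rank-$R$ model has very many spurious fits far from the truth, but is flat near our coefficient. One more component changes the spurious fits very little. Near the truth, however, it makes available a whole family of matrices of rank almost $R$. These fit the noise so well that the global minimizer moves next to the truth.

Section~\ref{sec:prelim} gives the setting. Section~\ref{sec:upper} presents the upper bound, and Section~\ref{sec:example} the example that attains it. Section~\ref{sec:disc} discusses the scope of the results. All proofs are in the Supplementary Material.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
Tensors are written in script letters. The symbol $\circ$ is the outer product, $\cP_{(j)}$ is the mode-$j$ matricization, and $\times_j$ is the mode-$j$ product (Kolda and Bader, 2009). The multilinear ranks of $\cP$ are the ranks of its matricizations. We use $\|\cdot\|$ for Euclidean and Frobenius norms, $\|\cdot\|_{\rm op}$ for the operator norm, $\Pi_A$ for orthogonal projection onto $A$, and $e_t$ for coordinate vectors. We identify $\R^k$ with the first $k$ coordinates of $\R^d$. The letters $C,c$ denote positive absolute constants that may change from line to line.

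\subsection{Tensor Regression}
We observe
\[
y_i=\langle\mathcal X_i,\cB\rangle+\epsilon_i,\qquad i=1,\dots,n,
\]
written $y=X\cB+\epsilon$. The coefficient $\cB\in\R^{d\times d\times d}$ has CP rank $R$. The entries of the $\mathcal X_i$ are $\mathrm N(0,1)$, the errors are $\mathrm N(0,\sigma^2)$ with $\sigma>0$, and all are independent.

Tensors of rank at most $r$ do not form a closed set (de Silva and Lim, 2008), so we fit over its closure $\cC_r$. Let $\hat\cB_r$ be any measurable minimizer of $\|y-X\cP\|$ over $\cC_r$. We consider $r\le R+1$, and the proof of Proposition~\ref{prop:uniform} shows that a minimizer exists almost surely. Remark~\ref{rem:robust} covers approximate minimizers whose CP rank is at most $r$.

\subsection{Optimism}
The training and test errors of a tensor $\cP$ are
\[
\Train(\cP)=\tfrac1n\|y-X\cP\|^2,\qquad \Test(\cP)=\sigma^2+\|\cP-\cB\|^2 .
\]
The expected optimism at rank $r$ is
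\[
\Opt(r)=\E\big[\Test(\hat\cB_r)-\Train(\hat\cB_r)\big].
\]
For comparison, a correctly specified Gaussian linear model with $p\le n-2$ coefficients has optimism $\sigma^2p\{1/n+1/(n-p-1)\}$. This increases with $p$, and is of order $\sigma^2/\eta$ when $n=(1+\eta)p$.

\section{The Upper Bound for CP Regression}\label{sec:upper}

This section bounds the optimism at the true rank for an arbitrary coefficient. We work in the following regime.

\begin{assumption}\label{ass}
The sample size is $n=\lceil3(1+\eta)Rd\rceil$, where $\eta=\eta_R$ satisfies $R\eta\to\infty$ and $\eta\log R\to0$ as $R\to\infty$.
\end{assumption}

Statements under this assumption hold for all large $R$ and all $d\ge d_0(R)$. The symbol $o(1)$ denotes a quantity bounded by a function of $R$ that tends to zero. ``With high probability'' (w.h.p.) means with probability tending to one as $d\to\infty$, for each fixed large $R$. Note that $n>3(R+1)d$, and that every fixed power of $R$ or $\eta$ is $3^{o(1)/\eta}$.

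We begin with lower bounds that come from linear submodels.

\begin{lemma}\label{lem:linear}
(Optimism of Linear Submodels) Let $n>3(R+1)d$. If $r\in\{R,R+1\}$, then
\[
\Opt(r)\ge\max\big\{\E\|\hat\cB_r-\cB\|^2,\ \sigma^2Rd/n\big\}.
\]
If $1\le r<R$, then $\Opt(r)\ge\dist(\cB,\cC_r)^2\,d/n$.
\end{lemma}

How much a tensor can overfit depends on its weight in directions that $\cB$ does not use. Let $A_j$ be the column space of $\cB_{(j)}$. For $\cP\in\cC_r$, let $\omega_{j1}\ge\dots\ge\omega_{jr}$ be the leading squared singular values of $\Pi_{A_j^\perp}\cP_{(j)}$, divided by $\Test(\cP)$. Define
\begin{equation}\label{eq:V}
V_r(\cP)=\frac1{3r}\sum_{j=1}^3\sum_{i=1}^r\log\Big(3r\,\omega_{ji}+\frac1r\Big).
\end{equation}
Since $\sum_i\omega_{ji}\le1$ for each $j$, concavity gives $V_r(\cP)\le\log(3+1/r)$.

\begin{proposition}\label{prop:uniform}
(Uniform Comparison of Test and Training Errors) Under Assumption~\ref{ass}, let $r\in\{R,R+1\}$ and $v\in[1/3,2]$. With high probability,
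\[
\Test(\cP)\le e^{(v+o(1))/\eta}\,\Train(\cP)\quad\text{for all }\cP\in\cC_r\text{ with }V_r(\cP)\le v .
\]
Moreover, the fourth moment of $\sup_{\cC_r}\Test/\Train$ stays bounded as $d\to\infty$. Both claims are uniform in $\cB$, $\sigma$ and $v$.
\end{proposition}

The choice $v=\log(3+1/R)$ covers all of $\cC_R$ and yields the upper bound.

\begin{theorem}\label{thm:upper}
(Upper Bound on Expected Optimism at the True Rank) Under Assumption~\ref{ass}, uniformly over $\cB$ of rank $R$ and $\sigma>0$,
\[
\Opt(R)\le\sigma^2\,3^{(1+o(1))/\eta}\qquad\text{and}\qquad\Opt(R+1)\ge\sigma^2/4 .
\]
\end{theorem}

\section{A Coefficient That Attains the Bound}\label{sec:example}

We now show that one coefficient attains both bounds of Theorem~\ref{thm:upper} on the exponential scale. Put $N=R+1$. We need $N$ nearly orthogonal rank-one matrices, of side $o(N)$, that satisfy exactly one linear relation.

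\begin{lemma}\label{lem:frame}
(Rank-One Matrices with a Single Relation) For large $N$ there are integers $k_1,k_2=(1+o(1))N/\log N$ and unit vectors $a_t\in\R^{k_1}$, $b_t\in\R^{k_2}$, $t=1,\dots,N$, such that:
\begin{enumerate}
\item[(a)] $\sum_ta_tb_t\Tra=0$, \ $\sum_ta_ta_t\Tra=(N/k_1)I$, \ and \ $\sum_tb_tb_t\Tra=(N/k_2)I$;
\item[(b)] $|\langle a_s,a_t\rangle|\le N^{-1/3}$ and $|\langle b_s,b_t\rangle|\le N^{-1/3}$ for $s\ne t$;
\item[(c)] $\|\sum_tz_ta_tb_t\Tra\|=(1+o(1))\|z\|$, uniformly over $z\in\R^N$ with $\sum_tz_t=0$.
\end{enumerate}
\end{lemma}

For the rest of this section, the coefficient is
\begin{equation}\label{eq:B}
\cB=\sum_{t=1}^Na_t\circ b_t\circ e_t=\sum_{t\ne l}a_t\circ b_t\circ(e_t-e_l),
\end{equation}
where the second equality holds for every $l$ by (a). Thus $\|\cB\|^2=N$, $A_1=\R^{k_1}$, $A_2=\R^{k_2}$, and $A_3=\{z\in\R^N:\sum_tz_t=0\}$. By (c), $\cB_{(3)}$ has $R$ nonzero singular values, each $1+o(1)$. Hence $\cB$ has CP rank exactly $R$, and
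\begin{equation}\label{eq:gap}
\dist(\cB,\cC_r)^2\ge(R-r)/2\qquad(r<R).
\end{equation}

The next two lemmas contrast the two models near $\cB$.

\begin{lemma}\label{lem:flat}
(Local Flatness at the True Rank) There are subspaces $T_1,\dots,T_N$ of dimension at most $3Rd$, consisting of tensors of rank at most $3R$, with the following property. If $\cP\in\cC_R$ and $\|\cP-\cB\|<N^{-2}$, then
\[
\min_l\dist(\cP-\cB,T_l)\le CN^2\|\cP-\cB\|^2 .
\]
\end{lemma}

\begin{lemma}\label{lem:schon}
(Effect of One Surplus Component) Let $m=N-k_1-k_2$, and fix a unit vector $w\perp A_3$. There is a subspace $T$, orthogonal to $A_1^\perp\otimes A_2^\perp\otimes w$ and of dimension $Rd+(N-m)(2d-N+m)$, with the following property. Suppose that
\[
\cE=\cE_T+H\circ w,\qquad \cE_T\in T,\quad H\in A_1^\perp\otimes A_2^\perp,\quad \operatorname{rank}H\le m,\quad\|\cE\|\le1 .
\]
Then $\cE$ has multilinear ranks at most $2N$, and $\dist(\cB+\cE,\cC_{R+1})\le2\sqrt N\|\cE\|^2$.
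\end{lemma}

To turn this geometry into training errors, we need to know how closely low-rank matrices and tensors fit a vector that is independent of the design.

\begin{lemma}\label{lem:fit}
(Fitting an Independent Response) Fix $k\in\{2,3\}$, $m\ge8$ and $0<\nu\le1/(8\log m)$. Let $d\to\infty$ with $d\le n\le(1+\nu)km(d-2m)$. Let $X:(\R^d)^{\otimes k}\to\R^n$ have independent standard normal entries, and let $y\in\R^n$ be fixed. With probability tending to one, uniformly in $y$, some $H$ of rank at most $m$ satisfies $\|H\|^2=m\|y\|^2/n$ and
\[
\|y-XH\|^2\le\frac{Cm}{\nu}\exp\Big(-\frac{\log k-4/m}{\nu}\Big)\|y\|^2 .
\]
\end{lemma}

The case $k=3$ produces spurious fits at rank $R$. The case $k=2$, combined with Lemma~\ref{lem:schon}, produces still better fits near the truth at rank $R+1$. This gives our main result. Write
\[
\theta=\frac{\log4}{3\log3}=0.4206\ldots
\]

\begin{theorem}\label{thm:main}
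(Expected Optimism Under True and Over-Specified Rank) Under Assumption~\ref{ass}, let $\cB$ be given by \eqref{eq:B}, and let $\sigma^2=3^{-\gamma/\eta}$ for a fixed $\gamma\in(1-\theta,1)$. Then:
\begin{enumerate}
\item[(i)] $\|\hat\cB_R-\cB\|^2\ge2\|\cB\|^2$ with high probability, and $\Opt(R)\ge\|\cB\|^2$;
\item[(ii)] $\Opt(R+1)\le\E\,\Test(\hat\cB_{R+1})\le\sigma^23^{o(1)/\eta}=3^{-(\gamma-o(1))/\eta}$;
\item[(iii)] $\Opt(r)\ge1/(8R)$ for $1\le r<R$.
\end{enumerate}
\end{theorem}

Among the ranks $1,\dots,R+1$, optimism is therefore minimized only at $R+1$. By \eqref{eq:gap}, this happens although the condition $\dist(\cB,\cC_r)^2\ge\sigma^2(R-r)/r$ of Shi et al.\ (2026) holds for every $r<R$. Letting $\gamma$ approach one matches Theorem~\ref{thm:upper}.

\begin{corollary}\label{cor}
(Worst-Case Optimism Ratio) For $n=\lceil3(1+\eta)Rd\rceil$, let
\[
\Gamma(R,\eta)=\limsup_{d\to\infty}\ \sup_{\operatorname{rank}\cB=R,\ \sigma>0}\ \frac{\Opt(R)}{\Opt(R+1)} .
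\]
Under Assumption~\ref{ass}, $\Gamma(R,\eta)=3^{(1+o(1))/\eta}$. Furthermore, for all large $R$,
\[
e^{cR}\le\sup_{2/R\le\eta\le1}\Gamma(R,\eta)\le e^{CR}.
\]
\end{corollary}

\begin{remark}\label{rem:robust}
The high-probability error bounds use the optimality of $\hat\cB_R$ and $\hat\cB_{R+1}$ only through the training bounds \eqref{eq:trainR} and \eqref{eq:trainN}. These are unchanged if $C\sigma^2$ is added to $\sqrt{\Train}$. The error bounds therefore hold for every tensor of rank at most $R$, respectively $R+1$, whose root training error is within $\sigma^2$ of the infimum. For the same reason, they persist when $\cB$ is replaced by any rank-$R$ tensor within distance $\sigma^2$. The effect thus occurs on a relatively open set of coefficients, and is not caused by taking closures.
\end{remark}

\begin{remark}
The endpoint $\gamma=1$ is the exact recovery threshold at the true rank. If $\gamma>1$, Proposition~\ref{prop:uniform} gives $\|\hat\cB_R-\cB\|\le N^{-4}$ w.h.p., and \eqref{eq:local} then gives $\Test(\hat\cB_R)\le C\sigma^2/\eta^2$. At a given noise level, rank $R+1$ therefore succeeds with about $42\%$ fewer spare observations $n-3Rd$ than rank $R$ needs.
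\end{remark}

\section{Discussion}\label{sec:disc}

We have shown that the inequality $\Opt(R)\le\Opt(R+1)$ cannot be extended from known components to least-squares CP fits, even with a Gaussian design, tiny noise, and more observations than parameters. Under Assumption~\ref{ass}, the best possible replacement carries the factor $3^{(1+o(1))/\eta}$. In our example, minimizing optimism over $r\le R+1$ still selects the best predictor. What fails is the identification of that rank with the true rank.

The results concern global minimizers, cubical third-order tensors, large $R$, and sample sizes near the parameter count. They do not contradict expansions in fixed dimension, and they make no claim about the output of alternating least squares. We leave open whether a reversal can occur with many observations per parameter, and whether it can occur for Tucker regression.

\section*{References}
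\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Anderson, T. W. (2003). \emph{An Introduction to Multivariate Statistical Analysis}, 3rd ed. Wiley.

Breiding, P., Gesmundo, F., Micha{\l}ek, M., and Vannieuwenhoven, N. (2023). Algebraic compressed sensing. \emph{Appl. Comput. Harmon. Anal.} 65. arXiv:2108.13208.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol.~I.

de Silva, V. and Lim, L.-H. (2008). Tensor rank and the ill-posedness of the best low-rank approximation problem. \emph{SIAM J. Matrix Anal. Appl.} 30.

Efron, B. (2004). The estimation of prediction error: covariance penalties and cross-validation. \emph{J. Amer. Statist. Assoc.} 99.

Frieze, A. M. (1990). On the independence number of random graphs. \emph{Discrete Math.} 81.

Gamarnik, D. and Zadik, I. (2022). Sparse high-dimensional linear regression. Estimating squared error and a phase transition. \emph{Ann. Statist.} 50.

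Hastie, T., Montanari, A., Rosset, S., and Tibshirani, R. J. (2022). Surprises in high-dimensional ridgeless least squares interpolation. \emph{Ann. Statist.} 50.

Janson, L., Fithian, W., and Hastie, T. (2015). Effective degrees of freedom: a flawed metaphor. \emph{Biometrika} 102. arXiv:1312.7851.

Kaufman, S. and Rosset, S. (2014). When does more regularization imply fewer degrees of freedom? \emph{Biometrika} 101. arXiv:1311.2791.

Kolda, T. G. and Bader, B. W. (2009). Tensor decompositions and applications. \emph{SIAM Rev.} 51.

Luo, H. and Zhu, Y. (2025). Asymptotic optimism of random-design linear and kernel regression models. Preprint.

Rauhut, H., Schneider, R., and Stojanac, \v Z. (2017). Low rank tensor recovery via iterative hard thresholding. \emph{Linear Algebra Appl.} 523. arXiv:1602.05217.

Rosset, S. and Tibshirani, R. J. (2020). From Fixed-X to Random-X regression. \emph{J. Amer. Statist. Assoc.} 115.

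Sch\"onhage, A. (1981). Partial and total matrix multiplication. \emph{SIAM J. Comput.} 10.

Shi, H., Chi, E. C., and Luo, H. (2026). Asymptotic optimism for tensor regression models with applications to neural network compression. arXiv:2603.26048.

Zhang, R. Y. (2022). Improved global guarantees for the nonconvex Burer--Monteiro factorization via rank overparameterization. arXiv:2207.01789.
\endgroup

\clearpage\appendix
\section*{Supplementary Material}
\section{Proofs and Technical Details}

Throughout, $N=R+1$. For a tensor $\cE$ and a scalar $s$, put $Z(\cE,s)=X\cE+s\epsilon/\sigma$. Then $Z$ is a standard Gaussian matrix. For $h=(\cB-\cP,\sigma)$,
\[
\Test(\cP)=\|h\|^2,\qquad\Train(\cP)=\|Zh\|^2/n .
\]
We use two standard facts.

\smallskip\noindent(G1) The least singular value of an $n\times l$ standard Gaussian matrix is at least $\sqrt n-\sqrt l-u$ with probability at least $1-e^{-u^2/2}$ (Davidson and Szarek, 2001).

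\smallskip\noindent(G2) Let $\kappa$ be the supremum of $\|Zh\|/\sqrt n$ over unit vectors $h=(\cE,s)$ for which $\cE$ has multilinear ranks at most $q=5N$. If $d\ge q^2$ and $n\ge3Rd$, then $\Prob(\kappa>K)\le e^{-cnK^2}$ for all $K\ge C$.

\smallskip
For (G2), take $1/8$-nets of the unit Tucker cores and, in operator norm, of the three orthonormal factor matrices, as in Rauhut et al.\ (2017). This gives at most $17^{q^3+3qd}\le e^{Cn}$ tensors. A unit tensor differs from its approximant by four tensors of norm at most $1/8$ and multilinear ranks at most $q$. The supremum of $\|X\cE\|$ is thus at most twice its maximum on the net, and a union bound finishes the argument.

\subsection{Proof of Lemma \ref{lem:linear}}
For $r\ge R$ we have $\Train(\hat\cB_r)\le\|\epsilon\|^2/n$, so $\Opt(r)\ge\E\|\hat\cB_r-\cB\|^2$.

For any $r$, let $\cP^*$ be a nearest point to $\cB$ in $\cC_r$, and let $F\subset\cC_r$ be a linear space that contains $\cP^*$ and has dimension at most $n$. Then $\cB-\cP^*\perp F$, so $y-X\cP^*$ is independent of $X|_F$. Least squares over $F$ has mean training error $\Test(\cP^*)(1-\dim F/n)$. Since $\Test(\hat\cB_r)\ge\Test(\cP^*)$,
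\[
\Opt(r)\ge\Test(\cP^*)\dim F/n .
\]
For $r<R$, take $F=\{\cP^*\times_1U:U\in\R^{d\times d}\}$. As $\cP^*\ne0$, its dimension lies between $d$ and $rd$. For $r\ge R$, write $\cB=\sum_{i\le R}u_i\circ M_i$ with rank-one matrices $M_i$. These are linearly independent, since otherwise $\cB$ would have smaller rank. Take $F=\R^d\otimes\operatorname{span}(M_i)$, which has dimension $Rd$. \qed

\subsection{Proof of Proposition \ref{prop:uniform}}
Put $p=3rd$ and $D=(R+r)^3+1$. We prove the following for any $\eta\in[2/R,1]$, $K\ge1$ and $0<\rho\le cr^{-4}K^{-2}$:
\begin{multline}\label{eq:tail}
\Prob\big(\kappa\le K,\text{ and some }\cP\in\cC_r\text{ has }V_r(\cP)\le v\text{ and }\Train(\cP)\le\rho^2\Test(\cP)\big)\\
\le n\,(3/\rho)^{D}\,e^{Cn/r}\,e^{pv/2}\,(CrK\rho)^{n-p}.
\end{multline}
A net of points would lose a factor $e^{cn}$ and change the exponent. We cover by tangent patches instead.

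\emph{Step 1: coordinates.} Fix an orthonormal basis matrix $O_j$ of $A_j$. For a pair $g=(\mathcal G,s)$ of a core and a scalar, and for $\Theta=(\Theta_1,\Theta_2,\Theta_3)\in(\R^{d\times r})^3=\R^p$, set
\[
\Phi_g(\Theta)=\big(\mathcal G\times_1[O_1,\Theta_1]\times_2[O_2,\Theta_2]\times_3[O_3,\Theta_3],\ s\big).
\]
Call $\Theta$ admissible if each $\Theta_j$ has orthonormal columns in $A_j^\perp$. Let $\omega_{ji}(g)$ be the squared norm of the slice of $\mathcal G$ attached to column $i$ of $\Theta_j$, and define $V_r(g)$ by \eqref{eq:V}.

For $\cP$ as in \eqref{eq:tail}, let $\Theta_j^*$ consist of leading left singular vectors of $\Pi_{A_j^\perp}\cP_{(j)}$, chosen in $A_j^\perp$. The normalization of $(\cB-\cP,\sigma)$ then equals $\Phi_{g^*}(\Theta^*)$, where $\|g^*\|=1$ and $V_r(g^*)=V_r(\cP)$. The set $\{g:\|g\|=1,\ V_r(g)\le v\}$ contains a $\rho$-net of size at most $(3/\rho)^D$. Choose $g$ in this net within $\rho$ of $g^*$. On $\{\kappa\le K\}$ we get $\|Z\Phi_g(\Theta^*)\|\le2K\rho\sqrt n$.

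Let $\Theta$ be any point within $\sqrt\rho$ of $\Theta^*$. Write $h_0=\Phi_g(\Theta)$, and let $J$ be the Jacobian of $\Phi_g$ at $\Theta$. The Taylor remainder $\Phi_g(\Theta^*)-h_0-J(\Theta^*-\Theta)$ has norm at most $C\rho$ and multilinear ranks at most $R+2r$. Hence the event
\[
\Omega(g,\Theta)=\big\{\|Z(h_0+J\delta)\|\le CK\rho\sqrt n\ \text{ for some }\|\delta\|\le\sqrt\rho\big\}
\]
occurs for all $\Theta$ in a ball of radius $\sqrt\rho$. All these $\Theta$ lie in the $\sqrt\rho$-neighborhood of the admissible set, which lies in the ball of radius $\sqrt{3r}+\sqrt\rho$. Integrate over this neighborhood and apply Markov's inequality. The probability in \eqref{eq:tail} is at most
\begin{equation}\label{eq:fubini}
(3/\rho)^D\,(3r/\rho)^{p/2}\,e^{p/r}\,\sup_{g,\Theta}\Prob\big(\Omega(g,\Theta)\big),
\end{equation}
where $g$ ranges over the net and $\Theta$ over the neighborhood.

\emph{Step 2: one patch.} Fix $g$ and $\Theta$. Then $\|h_0\|\ge1-C\sqrt\rho$ and $\|J\|_{\rm op}\le C$. Each of the $d$ columns of $J$ attached to column $i$ of $\Theta_j$ has squared norm at most $(1+\sqrt\rho)^4\omega_{ji}(g)$.

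Let $J'=\Pi_{h_0^\perp}J$ and $W=ZJ'$. The standard Gaussian vector $Zh_0/\|h_0\|$ is independent of $W$. On $\Omega(g,\Theta)$ it lies in
\[
(1+C\sqrt\rho)\sqrt\rho\,\big(W\mathbb B_p+CK\sqrt{\rho n}\,\mathbb B_n\big),
\]
where $\mathbb B_l$ is the unit ball of $\R^l$. Apply $(x+x')^2\le(1+1/r)(x^2+rx'^2)$ to the support function of this set. It follows that the set lies in the ellipsoid $\Sigma^{1/2}\mathbb B_n$, where
\[
\Sigma=(1+C/r)\,\rho\,(WW\Tra+n\beta I),\qquad\beta=CrK^2\rho .
\]
The Gaussian density is at most $(2\pi)^{-n/2}$, and $\operatorname{vol}\mathbb B_n\le(2\pi e/n)^{n/2}$. By Jensen's inequality,
\begin{equation}\label{eq:patch}
\Prob\big(\Omega(g,\Theta)\big)\le e^{Cn/r}(e\rho/n)^{n/2}\big[\E\det(WW\Tra+n\beta I)\big]^{1/2}.
\end{equation}
Expansion in principal minors of $W\Tra W$ gives
\[
\E\det(WW\Tra+n\beta I)=\sum_{S\subset\{1,\dots,p\}}(n\beta)^{n-|S|}\frac{n!}{(n-|S|)!}\det\big((J'_S)\Tra J'_S\big).
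\]
Use $n!\le e\sqrt n(n/e)^n$, the bound $n^l/l!\le r^le^{n/r}$, and Hadamard's inequality. With $J_1,\dots,J_p$ the columns of $J$, the sum is at most
\[
e\sqrt n\,(n/e)^ne^{n/r}(r\beta)^{n-p}\prod_{l=1}^p\big(\|J_l\|^2+r\beta\big).
\]
The restriction on $\rho$ ensures $3r^2\beta\le1/r$. The product is therefore at most $(3r)^{-p}e^{Cp/r}e^{pv}$. Substitution in \eqref{eq:patch} and \eqref{eq:fubini} proves \eqref{eq:tail}.

\emph{Step 3: conclusions.} Let $K$ be the constant in (G2). With $C$ as in \eqref{eq:tail}, choose
\[
\rho=(CrK)^{-1}\exp\Big(-\frac{pv/2+(C+1)n/r}{n-p}\Big).
\]
Under Assumption~\ref{ass}, $p/(n-p)=(1+o(1))/\eta$, so $\rho^2=e^{-(v+o(1))/\eta}$. This $\rho$ is allowed because $v\ge1/3$ and $\eta\log R\to0$. The right side of \eqref{eq:tail} becomes $n(3/\rho)^De^{-n/r}$, which tends to zero as $d\to\infty$.

For the moment bound, fix $R$ and any $\eta\in[2/R,1]$, so that $(n-p)/n$ is bounded below. Take $v=2$, which covers all of $\cC_r$, and $K=\rho^{-1/4}$. For $\rho\le\rho_0(R)$ and large $d$, \eqref{eq:tail} and (G2) give
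\[
\Prob\big(\sup_{\cC_r}\Test/\Train>\rho^{-2}\big)\le\rho^{(n-p)/2}+e^{-cn/\sqrt\rho}\le2\rho^9 .
\]
This bounds the fourth moment. It also shows that $\Train$ is almost surely coercive on $\cC_{R+1}$, so the minimizers exist. \qed

\subsection{Proof of Theorem \ref{thm:upper}}
For $r\in\{R,R+1\}$,
\[
\Test(\hat\cB_r)\le\frac{\|\epsilon\|^2}{n}\,\sup_{\cC_r}\frac{\Test}{\Train}.
\]
By Proposition~\ref{prop:uniform} and H\"older's inequality, every event $\Omega$ satisfies
\begin{equation}\label{eq:ui}
\E\big[\Test(\hat\cB_r)\mathbf 1_\Omega\big]\le C_R\,\sigma^2\,\Prob(\Omega)^{1/2},
\end{equation}
where $C_R$ does not depend on $d$, $\cB$ or $\sigma$. The same proposition, with $v=\log(3+1/R)$, bounds the supremum by $3^{(1+o(1))/\eta}$ w.h.p. Together with \eqref{eq:ui}, this proves the first claim. The second follows from Lemma~\ref{lem:linear} and $n\le4Rd$. \qed

\subsection{Proof of Lemma \ref{lem:frame}}
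Consider the pairs $\{f,-f\}\subset\mathbb Z_N$ with $f\ne-f$. Independently assign each pair to $S_1$ with probability $\alpha=1/\log N$, to $S_2$ with probability $\alpha$, and otherwise to neither. Up to $O(1)$, the variables
\[
|S_j|,\qquad\sum_{f\in S_j}\cos(2\pi ft/N)\ \ (t\ne0),\qquad N_f=\#\{(f_1,f_2)\in S_1\times S_2:f_1+f_2=f\}\ \ (f\ne0)
\]
have means $\alpha N$, $0$ and $\alpha^2N$. Reassigning one pair changes each by at most $4$. By McDiarmid's inequality and a union bound, some outcome has all of them within $C\sqrt{N\log N}$ of their means. Fix such an outcome and set $k_j=|S_j|$.

Since $S_j=-S_j$, the projection onto the Fourier modes in $S_j$ is a real matrix. Write it as $F_jF_j\Tra$, where $F_j\in\R^{N\times k_j}$ has orthonormal columns. As $S_1$ and $S_2$ are disjoint, $F_1\Tra F_2=0$. Let $a_t$ and $b_t$ be the rows of $\sqrt{N/k_1}\,F_1$ and $\sqrt{N/k_2}\,F_2$. This gives (a). Next,
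\[
\langle a_s,a_t\rangle=k_1^{-1}\sum_{f\in S_1}\cos\big(2\pi f(s-t)/N\big),
\]
and likewise for $b$, which gives unit norms and (b). The Gram matrix of the matrices $a_tb_t\Tra$ is circulant, and its eigenvalue at a frequency $f\ne0$ is $NN_f/(k_1k_2)=1+o(1)$. This is (c). \qed

\subsection{Proof of Lemma \ref{lem:flat}}
Write $G_t=a_tb_t\Tra$ and $L=\operatorname{span}(G_t)$, so that $\dim L=R$. For a tensor $\cP$ and a vector $z$, let $\cP(z)$ be the matrix obtained by contracting mode $3$ with $z$. Thus $\cB(z)=\sum_tz_tG_t$.

\emph{Step 1: an operator norm bound.} We claim that
\begin{equation}\label{eq:op}
\|\cB(z)\|_{\rm op}\le\|z\|_\infty+o(1)\|z\|.
\end{equation}
By Lemma~\ref{lem:frame}(a), the coordinates with $|z_t|\le N^{-1/10}\|z\|$ contribute at most $2N^{-1/10}\|z\|\log N$. At most $N^{1/5}$ coordinates remain. By (b), the Gram matrices of the corresponding $a_t$ and $b_t$ have operator norm $1+o(1)$. These coordinates therefore contribute at most $(1+o(1))\|z\|_\infty$.

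\emph{Step 2: transversality.} We claim that unit rank-one matrices $M,M'$ within $o(1)$ of $G_t$ satisfy
\begin{equation}\label{eq:trans}
\dist(M-M',L)\ge\tfrac12\|M-M'\|.
\end{equation}
Write $M=ab\Tra$ and $M'=a'(b')\Tra$, with unit factors within $o(1)$ of $a_t$ and $b_t$. Then
\[
M-M'=\tfrac12(a-a')(b+b')\Tra+\tfrac12(a+a')(b-b')\Tra,
\]
where $a-a'\perp a+a'$ and $b-b'\perp b+b'$. The two terms are orthogonal, so $\|a-a'\|$ and $\|b-b'\|$ are at most $2\|M-M'\|$. Hence $M-M'$ is within $o(1)\|M-M'\|$ of a matrix $F=ub_t\Tra+a_tv\Tra$ with $u\perp a_t$ and $v\perp b_t$. This $F$ is orthogonal to $G_t$. For $z\in A_3$, Lemma~\ref{lem:frame} gives
\[
|\langle F,\cB(z)\rangle|\le N^{-1/3}\sum_{s\ne t}|z_s|\big(|\langle a_s,u\rangle|+|\langle b_s,v\rangle|\big)=o(1)\|F\|\,\|\cB(z)\| .
\]
Since $L=\cB(A_3)$, this proves \eqref{eq:trans}.

\emph{Step 3: the components.} By continuity we may assume $\cP=\sum_{i\le R}M_i\circ z_i$ with unit rank-one matrices $M_i$. Put $\delta=\|\cP-\cB\|$. For $z\in A_3$ we have $\|\cP(z)-\cB(z)\|\le\delta\|z\|$, and so $\|\cP(z)\|=(1+o(1))\|z\|$. The space $L'=\cP(A_3)$ thus has dimension $R$, the $M_i$ form a basis of it, and
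\begin{equation}\label{eq:LL}
\dist(M,L)\le2\delta\|M\|\qquad(M\in L').
\end{equation}
Write $M_i=\cP(z)$ with $z\in A_3$. Both $\|z\|$ and $\|\cB(z)\|_{\rm op}$ are $1+o(1)$. By \eqref{eq:op}, $z$ is within $o(1)$ of some $\pm e_t$. After a sign change, $M_i$ is within $o(1)$ of $G_t$. Now \eqref{eq:trans} with $M'=G_t$, together with \eqref{eq:LL}, gives $\|M_i-G_t\|\le4\delta$.

Two basis elements cannot be near the same $G_t$, because their difference would violate \eqref{eq:trans} and \eqref{eq:LL}. After relabeling, for some $l$,
\[
\cP=\sum_{t\ne l}M_t\circ(e_t-e_l+\zeta_t),\qquad M_t=(a_t+u_t)(b_t+v_t)\Tra,\qquad\|u_t\|,\|v_t\|\le8\delta .
\]

\emph{Step 4: linearization.} If $z\in\R^N$ has $z_l=0$, then $\|\Pi_{A_3}z\|^2\ge\|z\|^2/N$. By Lemma~\ref{lem:frame}(c) and $\delta<N^{-2}$, it follows that $\|\sum_{t\ne l}z_tM_t\|\ge\|z\|/(2\sqrt N)$. By \eqref{eq:B},
\[
\sum_{t\ne l}M_t\circ\zeta_t=\cP-\cB-\sum_{t\ne l}(M_t-G_t)\circ(e_t-e_l),
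\]
and the right side has norm at most $CN\delta$. Hence $(\sum_t\|\zeta_t\|^2)^{1/2}\le CN^{3/2}\delta$. Let $T_l$ be the space of all tensors of the form
\[
\sum_{t\ne l}\big\{(u_t\circ b_t+a_t\circ v_t)\circ(e_t-e_l)+G_t\circ\zeta_t\big\},\qquad u_t,v_t,\zeta_t\in\R^d .
\]
Then $\cP-\cB$ differs from an element of $T_l$ by $\sum_{t\ne l}\{u_t\circ v_t\circ(e_t-e_l)+(M_t-G_t)\circ\zeta_t\}$. This has norm at most $CN^2\delta^2$. \qed

\subsection{Proof of Lemma \ref{lem:schon}}
Let $T$ be the sum of the five mutually orthogonal spaces
\[
L\otimes\R^d,\qquad A_1^\perp\otimes A_2\otimes w,\qquad A_1\otimes A_2^\perp\otimes w,\qquad\{\cB\times_1U_1\},\qquad\{\cB\times_2U_2\},
\]
where $U_j$ maps $A_j$ into $A_j^\perp$ and vanishes on $A_j^\perp$. We have $\|\cB\times_jU_j\|^2=(N/k_j)\|U_j\|^2$. The stated dimension and orthogonality follow. Write
\[
\cE=\cE_0+\cB\times_1U_1+\cB\times_2U_2,\qquad\cE_0=\sum_tG_t\circ\zeta_t+(H+H_1+H_2)\circ w,
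\]
with $H_1\in A_1^\perp\otimes A_2$ and $H_2\in A_1\otimes A_2^\perp$. The multilinear ranks of $\cE$ are at most $N+k_1$, $N+k_2$ and $2R+1$.

Complete $[F_1,F_2]$ to an orthogonal matrix, and let $q_t\in\R^m$ be the rows of the added block. Then $\sum_tq_ta_t\Tra=0$, $\sum_tq_tb_t\Tra=0$ and $\sum_tq_tq_t\Tra=I$. Factor $H=Y_1Y_2\Tra$ with $Y_j\in\R^{d\times m}$, and set
\[
u_t=Y_1q_t,\qquad v_t=Y_2q_t,\qquad u_t'=\tfrac{k_2}NH_1b_t,\qquad v_t'=\tfrac{k_1}NH_2\Tra a_t .
\]
Following Sch\"onhage (1981), consider the tensors
\[
\sum_{t=1}^N(a_t+\lambda u_t+\lambda^2u_t')\circ(b_t+\lambda v_t+\lambda^2v_t')\circ(e_t+\zeta_t+\lambda^{-2}w),
\]
which have rank at most $N$. The coefficient of $\lambda^{-2}$ vanishes because $\sum_ta_tb_t\Tra=0$. The coefficient of $\lambda^{-1}$ vanishes because $\sum_tu_tb_t\Tra=\sum_ta_tv_t\Tra=0$. The constant term is $\cB+\cE_0$. Letting $\lambda\to0$ shows that $\cB+\cE_0\in\cC_N$.

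Mode products preserve $\cC_N$, so $\cP=(\cB+\cE_0)\times_1(I+U_1)\times_2(I+U_2)$ also lies in $\cC_N$. Each of $\|U_1\|$, $\|U_2\|$ and $\|\cE_0\|$ is at most $\|\cE\|\le1$. Expanding the products gives $\|\cP-\cB-\cE\|\le(\sqrt N+3)\|\cE\|^2$. \qed

\subsection{Proof of Lemma \ref{lem:fit}}
We compute a second moment conditionally on the response, as Gamarnik and Zadik (2022) do for sparse regression. We then raise the resulting probability by concentration, as in Frieze (1990).

By scaling, assume $\|y\|^2=n/m$. Define $\rho\in(0,1)$ by
\[
\frac{\rho^2}{1+\rho^2}=\exp\Big(-\frac{\log k-4/m}{\nu}\Big).
\]
Let $\Theta_1,\dots,\Theta_k$ be independent, uniformly distributed $d\times m$ matrices with orthonormal columns. Set
\[
H=m^{-1/2}\sum_{i=1}^m(\Theta_1e_i)\circ\dots\circ(\Theta_ke_i),\qquad Y=\E_\Theta\exp\big(-\|y-XH\|^2/(2\rho^2)\big).
\]
Then $\|H\|=1$. Let $H'$ be an independent copy of $H$, built from $\Theta'$. Put $\xi=\langle H,H'\rangle/(1+\rho^2)$ and $x=|\xi|$. Gaussian integration gives
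\[
\E Y=\Big(\frac{\rho^2}{1+\rho^2}\Big)^{n/2}e^{-\|y\|^2/(2+2\rho^2)},\qquad
\frac{\E Y^2}{(\E Y)^2}=\E\Big[(1-\xi^2)^{-n/2}\exp\frac{\|y\|^2\xi}{(1+\rho^2)(1+\xi)}\Big].
\]
Since $\xi/(1+\xi)\le\log(1+x)$, the last integrand is at most $G(x)^{n/2}$, where
\[
G(x)=(1-x)^{-1}(1+x)^{-(1-2/m)}\ge1 .
\]
Let $Q_j=\Theta_j\Tra\Theta_j'$, $\Lambda=\prod_j\det(I-Q_j\Tra Q_j)$ and $s=\Lambda^{1/(km)}$. The main step is the pointwise bound
\begin{equation}\label{eq:G}
G(x)^{1+\nu}\le1/s .
\end{equation}

Put $s_i=1-k^{-1}\sum_j\|Q_je_i\|^2\in[0,1]$. The AM--GM inequality for the eigenvalues gives $s\le m^{-1}\sum_is_i$. The Cauchy--Schwarz and AM--GM inequalities give
\[
x\le\frac1m\sum_i\prod_j\|Q_je_i\|\le\frac1m\sum_i(1-s_i)^{k/2}.
\]
Therefore $1-x\ge m^{-1}\sum_is_i\ge s$. If $1-x\le m^{-2}$, then every $s_i\le1/m$. In that case $1-(1-s_i)^{k/2}\ge\frac k2(1-1/m)s_i$, and so
\begin{equation}\label{eq:near}
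1-x\ge\tfrac k2(1-1/m)\,s .
\end{equation}
To prove \eqref{eq:G}, it suffices to show that
\[
\psi(x)+\log\frac{1-x}s\ge0,\qquad\text{where }\ \psi(x)=\nu\log(1-x)+(1-2/m)\log(1+x).
\]
The function $\psi$ is concave, $\psi(0)=0$, and $\psi(1-m^{-2})\ge-\frac14+\frac34\log(2-m^{-2})>0$. This settles the case $x\le1-m^{-2}$. For larger $x$, add the three inequalities
\[
\nu\log(1-x)\ge-\log k+\frac4m,\qquad\Big(1-\frac2m\Big)\log(1+x)\ge\log2-\frac2m,\qquad\log\frac{1-x}s\ge\log\frac k2-\frac2m .
\]
The first uses $1-x\ge\rho^2/(1+\rho^2)$, and the third uses \eqref{eq:near}. This proves \eqref{eq:G}.

By \eqref{eq:G} and the bound on $n$, we have $\E Y^2/(\E Y)^2\le\E\Lambda^{-(d-2m)/2}$. Each factor $\det(I-Q_j\Tra Q_j)$ has Wilks' distribution. That is, it is distributed as a product of independent $\mathrm{Beta}((d-m-i+1)/2,\,m/2)$ variables, $i=1,\dots,m$ (Anderson, 2003, Section~8.4). With $\mathrm B$ the beta function,
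\[
\E\Lambda^{-(d-2m)/2}=\prod_{i=1}^m\left[\frac{\mathrm B((m-i+1)/2,\,m/2)}{\mathrm B((d-m-i+1)/2,\,m/2)}\right]^k\le d^{C_m}.
\]
By the Paley--Zygmund inequality, $Y\ge\E Y/2$ with probability at least $d^{-C_m}/4$.

Let $f(X)=\min_\Theta\|y-XH\|$, so that $Y\le e^{-f^2/(2\rho^2)}$. On the event just described, $f^2\le2\rho^2\log(2/\E Y)\le3\rho^2n/\nu$. Since $f$ is $1$-Lipschitz in $X$, Gaussian concentration gives
\[
\E f\le\sqrt{3\rho^2n/\nu}+C_m'\sqrt{\log d}.
\]
As $n\ge d$ and $\rho$ is fixed, concentration again gives $f^2\le4\rho^2n/\nu$ with probability tending to one. This is the claim. \qed

\subsection{Proof of Theorem \ref{thm:main}}
Part (iii) follows from Lemma~\ref{lem:linear}, \eqref{eq:gap} and $n\le4Rd$. For the other parts, we work on the high-probability event on which $\kappa\le C$, $\|\epsilon\|^2\le2n\sigma^2$ and $\|y\|^2\le2nN$.

For $\cP\in\cC_r$, split the rows of $\cP_{(3)}$ along $A_3\oplus A_3^\perp$ and the columns along $L\oplus L^\perp$:
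\begin{equation}\label{eq:blocks}
\cP_{(3)}=\begin{pmatrix}B_0+E_{11}&E_{12}\\E_{21}&E_{22}\end{pmatrix}.
\end{equation}
Here $B_0$ is the only nonzero block of $\cB_{(3)}$. It is $R\times R$, with singular values $1+o(1)$. Note that $L\subset A_1\otimes A_2$.

\emph{Step 1: rank $R$ has spurious fits.} Restrict $X$ to tensors supported on the last $d-N$ coordinates of each mode. This restriction is independent of $y$. For large $d$, Lemma~\ref{lem:fit} applies with $k=3$, $m=R$ and $\nu=\eta(1+1/R)$. Hence, w.h.p.,
\begin{equation}\label{eq:trainR}
\Train(\hat\cB_R)\le3^{-(1-o(1))/\eta}.
\end{equation}

\emph{Step 2: rank $R$ has no comparable fit near $\cB$.} By (G1), w.h.p.\ $\|Zh\|\ge(\eta/4)\sqrt n\|h\|$ on each space $T_l\oplus\R$. Let $\cP\in\cC_R$ satisfy $\delta=\|\cP-\cB\|\le N^{-4}$. By Lemma~\ref{lem:flat}, some $\cE\in T_l$ is within $CN^2\delta^2\le C\delta/N^2$ of $\cP-\cB$. The difference has multilinear ranks at most $5R$, and $\|\cE\|\ge\delta/2$. Since $N\eta\to\infty$,
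\begin{equation}\label{eq:local}
\sqrt{\Train(\cP)}\ge\frac\eta4\sqrt{\sigma^2+\|\cE\|^2}-\frac{C\delta}{N^2}\ge\frac\eta{16}\sqrt{\Test(\cP)} .
\end{equation}
In particular, $\Train(\cP)\ge3^{-(\gamma+o(1))/\eta}$. As $\gamma<1$, comparison with \eqref{eq:trainR} gives $\|\hat\cB_R-\cB\|>N^{-4}$.

\emph{Step 3: proof of (i).} Take $\cP=\hat\cB_R$ and $\tau=\Test(\cP)$. Steps 1 and 2 give $\tau/\Train(\cP)\ge3^{(1-o(1))/\eta}$. By Proposition~\ref{prop:uniform}, w.h.p.\ $V_R(\cP)\ge\log3-o(1)$.

The numbers $x_{ji}=R\omega_{ji}+1/(3R)$ thus have mean at most $1+o(1)$ and mean logarithm at least $-o(1)$. The mean of $x_{ji}-1-\log x_{ji}$ is then $o(1)$. So all but $o(R)$ of the $\omega_{ji}$ equal $(1+o(1))/R$, and $\sum_i\omega_{ji}\ge1-o(1)$ for each $j$. Using $j=3$ for the first block row of \eqref{eq:blocks}, and $j=1$ for the first block column, we get
\[
\|E_{11}\|^2+\|E_{12}\|^2+\|E_{21}\|^2=o(\tau).
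\]
The singular values of $[E_{21},E_{22}]$ are $\sqrt{\tau\omega_{3i}}$. By Mirsky's inequality, $E_{22}$ has at least $R/2$ singular values above $\frac12\sqrt{\tau/R}$. The matrix $\operatorname{diag}(B_0,E_{22})$ then has at least $3R/2$ singular values above $\frac12\min\{1,\sqrt{\tau/R}\}$. It lies within squared distance $o(\tau)$ of $\cP_{(3)}$, which has rank at most $R$. The Eckart--Young theorem gives $\min\{R,\tau\}/8\le o(\tau)$, so $\tau/R\to\infty$. Since $\sigma^2\le1$ and $\|\cB\|^2=N$, this proves the first claim of (i). The second follows from Lemma~\ref{lem:linear}.

\emph{Step 4: rank $R+1$ fits the noise near $\cB$.} Take $T$, $m$ and $w$ from Lemma~\ref{lem:schon}. Since $\dim T\le n/2$, (G1) gives $\|X\cE\|\ge\sqrt n\|\cE\|/4$ on $T$ w.h.p. Let $\Pi$ be the projection onto $(XT)^\perp$. Its rank $n'$ satisfies
\[
n/2\le n'\le(2m+3\eta R-2)d+N^2+1 .
\]
Consider matrices $H$ supported on the last $d-N$ rows and columns. Conditionally on $X|_T$ and $\epsilon$, the map $H\mapsto\Pi X(H\circ w)$ is standard Gaussian into a space of dimension $n'$. For large $d$, Lemma~\ref{lem:fit} applies to the response $\Pi\epsilon$, with $k=2$ and $\nu=3\eta R/(2m)$. As $m=(1-o(1))R$ and $\frac23\log2=\theta\log3$, it provides $H$ of rank at most $m$ with
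\[
\|H\|\le2\sqrt N\sigma,\qquad\tfrac1n\big\|\Pi\big(\epsilon-X(H\circ w)\big)\big\|^2\le\sigma^23^{-(\theta-o(1))/\eta}.
\]
Let $\cE_T$ be the least-squares coefficient of $\epsilon-X(H\circ w)$ over $T$, and put $\cE=\cE_T+H\circ w$. Then $\|\cE\|\le C\sqrt N\sigma\le1$, and the last display bounds $\Train(\cB+\cE)$.

By Lemma~\ref{lem:schon}, some point of $\cC_{R+1}$ lies within $CN^{3/2}\sigma^2$ of $\cB+\cE$. The difference has multilinear ranks at most $4N$, so it changes $\sqrt{\Train}$ by at most $CN^{3/2}\sigma^2$. Since $\gamma>1-\theta>\theta$, we conclude that w.h.p.
\begin{equation}\label{eq:trainN}
\Train(\hat\cB_{R+1})\le\sigma^23^{-(\theta-o(1))/\eta}.
\end{equation}

\emph{Step 5: proof of (ii).} Take $\cP=\hat\cB_{R+1}$, $\tau=\Test(\cP)$ and $\delta=\|\cP-\cB\|$. Proposition~\ref{prop:uniform} with $v=\log(3+1/N)$, together with \eqref{eq:trainN}, gives $\tau\le3^{-(\gamma+\theta-1-o(1))/\eta}$. Because $\gamma+\theta>1$, it follows that $\delta\le1/N$.

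We now improve the bound on $V_N(\cP)$. Put $u=\|E_{21}\|^2/\tau$. This block lies in $A_1\otimes A_2\otimes\R^d$, so $\sum_i\omega_{ji}\le1-u$ for $j=1,2$. Since $\cP_{(3)}$ has rank at most $R+1$, the Schur complement $E_{22}-E_{21}(B_0+E_{11})^{-1}E_{12}$ has rank at most one. It is within $2\delta^2$ of $E_{22}$, so $\sum_{i\ge2}\omega_{3i}\le u+4\delta^2$. Replacing $\omega_{31}$ by zero changes $V_N$ by at most $\log(3N^2+1)/(3N)=o(1)$. Concavity within each mode then gives
\[
V_N(\cP)\le\frac13\log\Big[\Big(3(1-u)+\frac1N\Big)^2\Big(3u+12\delta^2+\frac1N\Big)\Big]+o(1)\le\frac{\log4}3+o(1).
\]
The last step uses $x^2x'\le4\{(x+x')/3\}^3$ for $x,x'\ge0$.

Apply Proposition~\ref{prop:uniform} again, now with $v=\theta\log3+o(1)$. By \eqref{eq:trainN}, w.h.p.\ $\tau\le\sigma^23^{o(1)/\eta}$. Finally, \eqref{eq:ui} turns this into the bound on the expectation. \qed

\subsection{Proof of Corollary \ref{cor}}
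Theorem~\ref{thm:upper} gives $\limsup_R\eta\log_3\Gamma\le1$. Theorem~\ref{thm:main} gives $\liminf_R\eta\log_3\Gamma\ge\gamma$ for every $\gamma\in(1-\theta,1)$. This proves the first claim.

For any $\eta\in[2/R,1]$, apply \eqref{eq:tail} with $r=R$, $v=2$, a constant $K$, and $\rho=R^{-C'}e^{-C'/\eta}$ for a large constant $C'$. Its right side tends to zero as $d\to\infty$. The proof of Theorem~\ref{thm:upper} then gives $\Opt(R)\le2\sigma^2\rho^{-2}\le\sigma^2e^{CR}$, while Lemma~\ref{lem:linear} gives $\Opt(R+1)\ge\sigma^2/7$.

If the lower bound $e^{cR}$ failed for every $c>0$, then along a subsequence $\log\sup_\eta\Gamma\le\delta_RR$ with $\delta_R\downarrow0$. Choose $\eta_R$ with $R\eta_R\to\infty$ so slowly that $\delta_RR\eta_R\to0$ and $\eta_R\log R\to0$. Then $\eta_R\log\Gamma(R,\eta_R)\le o(1)$ along that subsequence, which contradicts the first claim. \qed

\end{document}
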